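# Optimal convergence times of Metropolis kernels with a given reference measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Markov chain Monte Carlo methods use a proposal that is reversible for a reference measure, such as the Lebesgue measure, a normal distribution or a Haar mixture. Kamatani and Song showed that such a Metropolis kernel is not uniformly ergodic if the target density is unbounded. We replace this necessary condition by two-sided bounds on the best convergence time that the reference measure allows. The optimal relaxation time equals, up to universal constants, the Poincaré constant of an explicit distribution on the line. The worst-case mixing time is at least a constant times the maximal slope of the Rényi entropy, and this bound is attained when the level-set function is log-concave. In general we determine the optimal mixing time up to squaring. The lower bounds also hold for sequential, guided and time-inhomogeneous updates, while the upper bounds are attained by reversible kernels. We obtain necessary and sufficient conditions for the existence of uniformly ergodic and of geometrically ergodic Metropolis kernels. In particular, the Haar-Weave-Metropolis kernel is never uniformly ergodic for a target with positive density.

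***Keywords—*** Markov chain, Metropolis kernel, Mixing time, Poincaré inequality, Haar measure

## 1 Introduction

Posterior integrals are usually computed by running a Markov chain, and the Metropolis kernel is the simplest way to build one. It involves two choices. First, the target is written as $\Pi(\mathrm dx)=\pi(x)\mu(\mathrm dx)$ for a reference measure $\mu$. Then a $\mu$-reversible proposal is selected. The random-walk, preconditioned Crank–Nicolson, Weave-Metropolis and Haar-Weave-Metropolis kernels all arise in this way. We ask how much of the convergence speed is already decided by the first choice.

For independent proposals, uniform ergodicity is equivalent to boundedness of $\pi$ (Mengersen and Tweedie, 1996). Kamatani and Song (2021, Theorem 1) extended the negative half of this statement. If $\mu$ is atomless, the proposal has a density and $\pi$ is essentially unbounded, then the Metropolis kernel is not uniformly ergodic. They used this to motivate heavy-tailed reference measures. Their theorem gives no rate, and it says nothing when $\pi$ is bounded. Other necessary conditions involve properties of the particular proposal (Jarner and Tweedie, 2003; Kamatani, 2017; Brown and Jones, 2022; Liu et al., 2026), as do the sufficient conditions of Kim and Rao (2026).

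Two quantitative results are known to apply to every proposal. Caracciolo et al. (1994) bounded the autocorrelation time from below by a multiple of the variance of the energy $U=-\log\pi$. Their proof uses reversibility, and they left sequential updating open. Also, the Dirichlet form of a Metropolis kernel is controlled by that of the ideal slice sampler (Mira and Tierney, 2002; Power et al., 2024), whose spectral gap depends only on the measures of the level sets (Natarovskii et al., 2021). Neither result says whether some Metropolis kernel attains the bound. Neither covers non-reversible lifts, which can in general reduce a convergence time to its square root (Chen et al., 1999).

Our answer uses three numbers, defined in Section 3:

- $J=\log\{\mu(E)\operatorname{ess\,sup}\pi\}$, where $E$ is the state space;
- $R$, the maximal slope of the Rényi entropy of $\Pi$ relative to $\mu$, which satisfies $R\ge J/2$;
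- $C_{\mathrm P}$, the Poincaré constant of the law of the energy plus an independent exponential variable.

Let $T_{\mathrm{rel}}$ and $T_{\mathrm{mix}}$ be the smallest relaxation and mixing times among all sequences of Metropolis steps, possibly with auxiliary variables. For atomless $\mu$, Theorems 1 and 2 give, with universal constants,
$$
T_{\mathrm{rel}}\asymp C_{\mathrm P},\qquad \max\{R,C_{\mathrm P}\}\lesssim T_{\mathrm{mix}}\lesssim(1+J)\,C_{\mathrm P}.
$$
If $s\mapsto\mu(U\le s)$ is log-concave, Theorem 3 sharpens the second relation to
$$
T_{\mathrm{mix}}\asymp1+R .
$$
The lower bound by $R$ contains the theorem of Kamatani and Song at Rényi order $\infty$, and a variance bound at order $1$. At order $0$ it shows that an infinite reference measure also excludes uniform ergodicity.

Section 2 describes the class of algorithms, and Section 3 proves the lower bounds. Section 4 constructs a kernel with optimal relaxation time. Section 5 constructs one with optimal mixing time in the log-concave case. Section 6 gives examples, including a comparison of the normal, Lebesgue and Haar reference measures.

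### 1.1 Notation

Let $\mu$ be a $\sigma$-finite measure on a countably generated space $(E,\mathcal E)$. Let $\Pi=\pi\mu$ be a probability measure with $\pi=e^{-U}>0$. Positivity is no restriction: otherwise replace $E$ by $\{\pi>0\}$ and treat a proposal outside this set as a proposal to stay. Put
$$
E_s=\{U\le s\},\qquad V(s)=\mu(E_s)\le e^s,\qquad u_*=\operatorname{ess\,inf}U .
$$
We call $V$ the level-set function. The inner product and norm of $L^2(\Pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $L^2_0(\Pi)$ is the subspace of centred functions. Moments of $U$ are taken under $\Pi$. We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$, and $A\asymp B$ if also $B\lesssim A$.

## 2 Metropolis kernels and Metropolis schemes

A Markov kernel $Q$ is $\mu$-reversible when the measure $\mu(\mathrm dx)Q(x,\mathrm dy)$ is symmetric.

**Definition 2.1 (Metropolis kernel).** Let $Q$ be $\mu$-reversible. From $x$, the Metropolis kernel draws $y\sim Q(x,\cdot)$ and moves to $y$ with probability $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$. Otherwise it stays at $x$.

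Our lower bounds hold in a larger class.

**Definition 2.2 (Metropolis scheme).** Let $\lambda$ be a Markov kernel from $E$ to a measurable space $F$. On $E\times F$ put
$$
\bar\mu(\mathrm dx,\mathrm dv)=\mu(\mathrm dx)\lambda(x,\mathrm dv),\qquad U(x,v)=U(x),\qquad \bar\Pi=e^{-U}\bar\mu .
$$
A Metropolis scheme is a Markov chain $Z_n=(X_n,v_n)$ with $Z_0\sim\bar\Pi$ whose $n$-th transition kernel is $M_nG_n$. Here $M_n$ is a Metropolis kernel for $\bar\Pi$ with a $\bar\mu$-reversible proposal $Q_n$, and $G_n$ is a $\bar\mu$-invariant Markov kernel that does not change the value of $U$.

**Example 2.1.** Any sequence of Metropolis kernels with reference measure $\mu$ is a scheme. This includes sequential coordinate updates, where each accept–reject decision counts as one step. It also includes the Weave-Metropolis and Haar-Weave-Metropolis kernels, with $\mu=\mathcal N_d(0,I_d)$ and $\mu(\mathrm dx)=|x|^{-d}\mathrm dx$ respectively (Kamatani and Song, 2021, Section 4).

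**Example 2.2.** Let the flip $\kappa(x,v)=(x,-v)$ preserve $\bar\mu$, and let $\Phi$ be a transform such that $\kappa\circ\Phi$ is $\bar\mu$-reversible. Propose $\kappa\circ\Phi(z)$, and let $G_n$ be the flip followed by any $\lambda(x,\cdot)$-invariant refreshment of $v$. This scheme keeps its velocity on acceptance and reverses it on rejection. Random proposals of the same kind give the guided kernels of Gustafson (1998) and Kamatani and Song (2020).

**Definition 2.3 (Mixing and relaxation times).** Write $\mathbb P_x$ for the law of a scheme given $X_0=x$. Set
$$
\begin{aligned}
t_{\mathrm{mix}}&=\inf\Big\{n\ge1:\ \sup_{A\in\mathcal E}\operatorname*{ess\,sup}_{x}|\mathbb P_x(X_n\in A)-\Pi(A)|\le\tfrac14\Big\},\\
t_{\mathrm{rel}}&=\inf\Big\{n\ge1:\ \operatorname{corr}(f(X_0),g(X_n))\le\tfrac12\text{ for all non-constant }f,g\in L^2(\Pi)\Big\}.
\end{aligned}
$$
Let $T_{\mathrm{mix}}$ and $T_{\mathrm{rel}}$ be their infima over all schemes for the pair $(\mu,\Pi)$.

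The auxiliary variable is not required to mix. A uniformly ergodic kernel has $t_{\mathrm{mix}}<\infty$. For a single Metropolis kernel $P$, the time $t_{\mathrm{rel}}$ is the first $n$ for which $P^n$ has norm at most $1/2$ on $L_0^2(\Pi)$.

## 3 Cost of a reference measure

### 3.1 Three characteristics

Let $X\sim\Pi$, let $\xi$ be an independent standard exponential variable, and put $S=U(X)+\xi$. The pair $(X,S)$ has law $1_{E_s}(x)e^{-s}\mu(\mathrm dx)\mathrm ds$. Hence $S$ has density $p(s)=e^{-s}V(s)$.

**Definition 3.1.** Let $C_{\mathrm P}\in(0,\infty]$ be the least constant such that
$$
\operatorname{Var}\varphi(S)\le C_{\mathrm P}\,\mathbb E[\varphi'(S)^2]
$$
for all locally Lipschitz $\varphi$ on $(u_*,\infty)$ with $\mathbb E[\varphi(S)^2]<\infty$. Let $J=\log\mu(E)-u_*\in[0,\infty]$. If $J=\infty$, set $R=\infty$. Otherwise set
$$
R=\sup_{\beta>0,\ \beta\ne1}\frac{|H_\beta-H_1|}{\min\{1,|\beta-1|\}},\qquad H_\beta=\frac1{1-\beta}\log\int\pi^\beta\,\mathrm d\mu,\qquad H_1=\mathbb EU .
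$$

When $J<\infty$, the Rényi entropy $H_\beta$ is non-increasing in $\beta$, with limits $\log\mu(E)$ at $0$ and $u_*$ at $\infty$. With $\theta=1-\beta$,
$$
H_\beta-H_1=\theta^{-1}\log\mathbb Ee^{\theta(U-\mathbb EU)}.\tag{3.1}
$$
Letting $\beta$ tend to $0$, $\infty$ and $1$, and testing the Poincaré inequality with truncations of $\varphi(s)=s$, we get
$$
J\le2R,\qquad\operatorname{Var}U\le2R,\qquad C_{\mathrm P}\ge1+\operatorname{Var}U.\tag{3.2}
$$

Muckenhoupt's criterion (Bakry et al., 2014, Theorem 4.5.1) makes $C_{\mathrm P}$ explicit. If $m$ is the median of $S$, then
$$
C_{\mathrm P}\asymp\sup_{s>u_*}\ \min\{\mathbb P(S\le s),\mathbb P(S>s)\}\left|\int_m^s\frac{e^t}{V(t)}\,\mathrm dt\right|.\tag{3.3}
$$

We use two standard facts about the exponential distribution. Its Poincaré constant is $4$ (Bakry et al., 2014, Proposition 4.4.1), and
$$
\log\mathbb Ee^{t(\xi-1)}=-t-\log(1-t)\le t^2\qquad(|t|\le1/2).\tag{3.4}
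$$

### 3.2 Energy balance

We realise step $k$ of a scheme with a slice variable, as in Higdon (1998). Write $U_k=U(X_k)$. Draw $Y_k\sim Q_k(Z_{k-1},\cdot)$ and a fresh standard exponential variable $\xi_k$. Accept when $U(Y_k)\le S_k:=U_{k-1}+\xi_k$. With $\eta_k=S_k-U_k$,
$$
U_n-U_0=\sum_{k=1}^n\xi_k-\sum_{k=1}^n\eta_k.\tag{3.5}
$$
Thus $\xi_k$ is energy lent to the chain and $\eta_k$ is energy returned, as with the demon of Creutz (1983). The next lemma is an analogue of the output theorem of Burke (1956). It takes the place of reversibility.

**Lemma 3.1.** *The variable $\eta_k$ is standard exponential and independent of $\mathcal F_k=\sigma(Z_k,Z_{k+1},\dots;\xi_{k+1},\xi_{k+2},\dots)$. In particular, $\eta_1,\eta_2,\dots$ are independent.*

*Proof.* Both $M_k$ and $G_k$ preserve $\bar\Pi$. So $(Z_{k-1},Y_k,S_k)$ has law
$$
\bar\mu(\mathrm dz)Q_k(z,\mathrm dy)\,1\{U(z)\le s\}\,e^{-s}\mathrm ds .
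$$
The restriction of this law to the acceptance set $\{U(y)\le s\}$ is symmetric in $(z,y)$. Exchanging $z$ and $y$ on that set therefore preserves the law. If $Z'_k$ is the state after $M_k$, it follows that $(Z'_k,S_k)$ has the same law as $(Z_{k-1},S_k)$.

Hence $\eta_k=S_k-U(Z_k')$ is standard exponential and independent of $Z'_k$. The variables generating $\mathcal F_k$ depend on the past only through $Z'_k$, which proves the first claim. The second follows because $\eta_l$ is $\mathcal F_k$-measurable for $l>k$. ∎

### 3.3 Lower bounds

**Theorem 1.** *Every Metropolis scheme satisfies*
$$
t_{\mathrm{mix}}\ge\max\left\{\frac J7,\ \frac R{128},\ \frac{C_{\mathrm P}}{68}\right\},\qquad t_{\mathrm{rel}}\ge\frac{C_{\mathrm P}}{20}.
$$

*Proof.* For the bounds on $t_{\mathrm{mix}}$ we may suppose that $n=t_{\mathrm{mix}}$ is finite. Let $g$ be a measurable function with $\Pi$-median $m_g$. For almost every $x$,
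$$
\mathbb P_x(g(X_n)\le m_g)\ge\tfrac14,\qquad\mathbb P_x(g(X_n)\ge m_g)\ge\tfrac14.\tag{3.6}
$$
On one of these two events, $|g(X_n)-g(x)|\ge|m_g-g(x)|$. So every even convex function $\chi\ge0$ satisfies
$$
\mathbb E\chi(g(X_0)-m_g)\le4\,\mathbb E\chi(g(X_n)-g(X_0)).\tag{3.7}
$$
Let $m$ be a median of $U$, and put $\Gamma=\xi_1+\dots+\xi_n$.

(a) *The bound by $J$.* We have $U_n\le U_0+\Gamma$, and $\Gamma$ is independent of $X_0$. By (3.6) and Markov's inequality, $m-U(x)\le4n$ for almost every $x$. Thus $m-u_*\le4n$.

Next, $M_k(z,\cdot)\le Q_k(z,\cdot)+\delta_z$ gives $\bar\mu M_kG_k\le2\bar\mu$. Integrating (3.6) against $\mu$,
$$
\tfrac14\mu(E)\le\int\mathbb P_x(U_n\le m)\,\mu(\mathrm dx)\le2^nV(m)\le2^ne^m .
$$
Hence $J\le\log4+n\log2+4n\le7n$.

(b) *The bound by $R$.* By (a), $J$ is finite, so $U$ is integrable. Let $U'$ be an independent copy of $U$. Jensen's inequality, convexity and (3.7) give
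$$
\mathbb E\chi(U-\mathbb EU)\le\mathbb E\chi(U-U')\le\mathbb E\chi(2(U-m))\le4\,\mathbb E\chi(2(U_n-U_0)).
$$
By Lemma 3.1, both sums in (3.5) have the law of $\Gamma$. By convexity again, the last expression is at most $4\,\mathbb E\chi(4(\Gamma-n))$.

Take $\chi(t)=\cosh(\theta t)-1$ with $|\theta|\le1/8$. Using $e^t-1-t\le2(\cosh t-1)$ and (3.4),
$$
\mathbb Ee^{\theta(U-\mathbb EU)}\le1+8\big(e^{16n\theta^2}-1\big)\le e^{128n\theta^2}.
$$
By (3.1), the ratio defining $R$ is at most $128n$ when $|\beta-1|\le1/8$. For all other $\beta$ it is at most $8J\le56n$.

(c) *The bounds by $C_{\mathrm P}$.* Let $\varphi$ be as in Definition 3.1. Put $g(x)=\mathbb E\varphi(U(x)+\xi)$ and $\sigma^2=\mathbb E\operatorname{Var}(\varphi(S)\mid X)$. Then
$$
\operatorname{Var}\varphi(S)=\operatorname{Var}_\Pi g+\sigma^2,\qquad\sigma^2\le4\,\mathbb E[\varphi'(S)^2].\tag{3.8}
$$
For any $n\ge1$ we have a forward–backward decomposition, in the manner of Lyons and Zheng (1988):
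$$
g(X_n)-g(X_0)=\sum_{k=1}^n\{\varphi(S_k)-g(X_{k-1})\}-\sum_{k=1}^n\{\varphi(S_k)-g(X_k)\}.
$$
The terms of the first sum are martingale differences with variance $\sigma^2$. In the second sum, write $S_k=U_k+\eta_k$. By Lemma 3.1, the $k$-th term has variance $\sigma^2$ and mean zero given $\mathcal F_k$, while all later terms are $\mathcal F_k$-measurable. Each sum therefore has second moment $n\sigma^2$, and
$$
\mathbb E\big[(g(X_n)-g(X_0))^2\big]\le4n\sigma^2.\tag{3.9}
$$

If $n=t_{\mathrm{rel}}<\infty$, the left-hand side is at least $\operatorname{Var}_\Pi g$. Then (3.8) gives $C_{\mathrm P}\le4(4n+1)\le20n$. If $n=t_{\mathrm{mix}}$, the left-hand side is at least $\frac14\operatorname{Var}_\Pi g$ by (3.7). Then $C_{\mathrm P}\le4(16n+1)\le68n$. ∎

**Corollary 3.1.** *A uniformly ergodic Metropolis kernel with reference measure $\mu$ exists if and only if $\pi$ is essentially bounded and $\mu(\pi>0)<\infty$.*

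*Proof.* The condition says that $J<\infty$, so it is necessary by Theorem 1. Conversely, take a version of $\pi$ bounded by its essential supremum. The independent proposal $\mu/\mu(E)$ then gives $P(x,\cdot)\ge e^{-J}\Pi$, as in Mengersen and Tweedie (1996). ∎

This independent kernel has $t_{\mathrm{mix}}\le3e^J$. Applying Theorem 1 to it, we obtain
$$
C_{\mathrm P}\le204\,e^J.\tag{3.10}
$$

**Remark 3.1.** Corollary 3.1 contains Theorem 1 of Kamatani and Song (2021), without the assumptions that $\mu$ is atomless and that the proposal has a density. Also, Theorem 1 and (3.2) give $t_{\mathrm{rel}}\ge\operatorname{Var}U/20$ for sequential updates. For the relaxation time, this settles the case left open by Caracciolo et al. (1994).

## 4 Shell-Metropolis kernel

### 4.1 Construction

From now on $\mu$ is atomless. Let $u(t)=\inf\{s:V(s)\ge t\}$. By Ryff's theorem (Bennett and Sharpley, 1988, Chapter 2, Section 7), there is a measurable map $a:E\to(0,\mu(E))$ that sends $\mu$ to the Lebesgue measure and satisfies $U=u\circ a$ almost everywhere. Thus $a$ ranks the states by energy, and $E_s=\{a\le V(s)\}$.

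We discard the exceptional null set, and all null cells of the partitions below. Our proposals have densities, so they never enter these sets.

**Definition 4.1 (Shell-Metropolis kernel).** For $j\in\mathbb Z$ let
$$
B_j=\{2^{j-1}<a\le2^j\},\qquad W_j=B_j\cup B_{j+1},\qquad L_j=\{j\le U<j+1\}.
$$
The families $(W_j)_{j\text{ even}}$, $(W_j)_{j\text{ odd}}$ and $(L_j)_j$ are partitions of $E$. The Shell-Metropolis kernel $P_*$ is the Metropolis kernel with proposal density
$$
q(x,y)=\frac13\sum_C\frac{1_C(x)1_C(y)}{\mu(C)},
$$
where $C$ runs over the cells of all three partitions.

Since $\min\{\pi(x),\pi(y)\}=\int1_{E_s}(x)1_{E_s}(y)e^{-s}\mathrm ds$, any kernel of the form
$$
r(x)r(y)\min\{\pi(x),\pi(y)\}\tag{4.1}
$$
is positive semi-definite. Hence $P_*$ is a positive operator on $L^2(\Pi)$; compare Rudolf and Ullrich (2013).

### 4.2 Comparison of Dirichlet forms

Write $\mathcal D_P(f)=\langle f,(I-P)f\rangle$. For $f\in L^2(\Pi)$ and $s>u_*$, let $g(s)$ be the $\mu$-average of $f$ over $E_s$. Put
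$$
v(s)=\int_{E_s}(f-g(s))^2\,\mathrm d\mu,\qquad\mathcal S(f)=\int_{u_*}^\infty e^{-s}v(s)\,\mathrm ds=\mathbb E\operatorname{Var}(f(X)\mid S).
$$
This is the Dirichlet form of the ideal slice sampler. The first assertion below is the known comparison (Power et al., 2024), with a factor $2$ because the proposal need not be positive. The second shows that $P_*$ reverses it for every target.

**Proposition 4.1.** *For every $f\in L^2(\Pi)$:*

1. *$\mathcal D_P(f)\le2\,\mathcal S(f)$ for every Metropolis kernel $P$;*
2. *$\mathcal S(f)\le54\,\mathcal D_{P_*}(f)$;*
3. *$\operatorname{Var}_\Pi f\le12\,C_{\mathrm P}\,\mathcal S(f)$ if $C_{\mathrm P}<\infty$.*

*Proof.* We have $\mathcal D_P(f)=\int e^{-s}D_P(s)\,\mathrm ds$, where
$$
D_P(s)=\frac12\iint_{E_s\times E_s}(f(x)-f(y))^2\mu(\mathrm dx)Q(x,\mathrm dy).
$$

(1) Bound the integrand by $2(f(x)-g(s))^2+2(f(y)-g(s))^2$. Reversibility of $Q$ gives $D_P(s)\le2v(s)$.

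(2) Fix $s>u_*$, and choose $k$ with $2^k<V(s)\le2^{k+1}$. Then $E_s$ consists of the shells $B_j$ with $j\le k$ and a part of $B_{k+1}$. For $j\le k$, let $b_j=\mu(B_j)=2^{j-1}$, and let $c_j$ and $\sigma_j^2$ be the mean and variance of $f$ under $\mu(\cdot\mid B_j)$. Put
$$
e_j=\frac1{b_j}\int_{B_j}\int_{B_{j+1}\cap E_s}(f(x)-f(y))^2\mu(\mathrm dy)\mu(\mathrm dx).
$$
Since $\mu(W_j)\le3b_j$, we have $D_{P_*}(s)\ge\frac19\sum_{j\le k}e_j$. Expanding the squares gives
$$
e_k\ge\int_{B_{k+1}\cap E_s}(f-c_k)^2\mathrm d\mu,\qquad e_j\ge b_{j+1}\sigma_{j+1}^2+2b_j(c_j-c_{j+1})^2\quad(j<k).
$$
Moreover,
$$
\sqrt{b_j}\,|c_j-c_k|\le\sum_{i=j}^{k-1}2^{(j-i)/2}\sqrt{b_i}\,|c_i-c_{i+1}|.
$$
Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$ yield
$$
\sum_{j<k}b_j(c_j-c_k)^2\le12\sum_{j<k}b_j(c_j-c_{j+1})^2 .
$$
Consequently,
$$
v(s)\le\int_{E_s}(f-c_k)^2\mathrm d\mu\le e_k+\sum_{j\le k}b_j\sigma_j^2+\sum_{j<k}b_j(c_j-c_k)^2\le6\sum_{j\le k}e_j\le54\,D_{P_*}(s).
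$$

(3) For $0\le r\le1$, Jensen's inequality gives
$$
V(s)(g(s+r)-g(s))^2\le\int_{E_s}(f-g(s+r))^2\mathrm d\mu\le v(s+r).
$$
Multiplying by $e^{-s}$ and integrating, we get $\mathbb E[(g(S+r)-g(S))^2]\le e\,\mathcal S(f)$.

The function $g$ is locally bounded. So $\varphi(s)=\int_0^1g(s+r)\,\mathrm dr$ is locally Lipschitz, with $\varphi'(s)=g(s+1)-g(s)$ almost everywhere. Both $\mathbb E[\varphi'(S)^2]$ and $\mathbb E[(\varphi(S)-g(S))^2]$ are thus at most $e\,\mathcal S(f)$. As $C_{\mathrm P}\ge1$,
$$
\operatorname{Var}_\Pi f=\mathcal S(f)+\operatorname{Var}g(S)\le\big\{1+e(1+\sqrt{C_{\mathrm P}})^2\big\}\mathcal S(f)\le12\,C_{\mathrm P}\,\mathcal S(f).\qquad∎
$$

### 4.3 Optimality

**Theorem 2.** *Let $\mu$ be atomless.*

1. *Every Metropolis kernel $P$ satisfies $\mathcal D_P(f)\le108\,\mathcal D_{P_*}(f)$ for all $f\in L^2(\Pi)$.*
2. *The kernel $P_*$ has $t_{\mathrm{rel}}\le451\,C_{\mathrm P}$. Hence $C_{\mathrm P}/20\le T_{\mathrm{rel}}\le451\,C_{\mathrm P}$.*
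3. *The kernel $P_*$ has $t_{\mathrm{mix}}\lesssim(1+J)\,C_{\mathrm P}$. Hence $\max\{R,C_{\mathrm P}\}\lesssim T_{\mathrm{mix}}\lesssim\max\{R,C_{\mathrm P}\}^2$.*

*Proof.* The first assertion follows from Proposition 4.1. For the others, assume $C_{\mathrm P}<\infty$ and put $\gamma=1/(648\,C_{\mathrm P})$. The same proposition gives $\mathcal D_{P_*}(f)\ge\gamma\operatorname{Var}_\Pi f$. By positivity, the norm of $P_*$ on $L^2_0(\Pi)$ is at most $1-\gamma$. So $t_{\mathrm{rel}}\le\lceil\gamma^{-1}\log2\rceil\le451\,C_{\mathrm P}$.

It remains to bound $t_{\mathrm{mix}}$ when $J<\infty$.

(a) *A cover by small sets.* Let $M=\operatorname{ess\,sup}\pi$. The points with $a(x)\ge1/(2M)$ lie in $O(1+J)$ of the shells $B_j$. If $a(x)<1/(2M)$, then
$$
\tfrac12\le\Pi(a\ge a(x))\le\pi(x)\mu(E),
$$
so these points lie in $O(1+J)$ of the sets $L_j$. We have covered $E$ by $N\lesssim1+J$ sets.

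For each set $C$ of the cover there is a probability measure $\nu$ with
$$
P_*(x,\cdot)\ge\tfrac19\nu\quad(x\in C),\qquad\frac{\mathrm d\nu}{\mathrm d\Pi}\le\frac3{\Pi(C)}.\tag{4.2}
$$
For $C=L_j$ take $\nu=\mu(\cdot\mid L_j)$, and use that $\pi$ varies by a factor of at most $e$ on $L_j$. For $C=B_j$ take $\nu=\mu(\cdot\mid B_{j-1})$. Moves from $B_j$ to $B_{j-1}$ are always accepted, and $\Pi(B_j)\le2\mu(B_{j-1})\pi(y)$ for $y\in B_{j-1}$.

(b) *Hitting a large set.* Let $\Pi(A)\ge1/2$ and $\tau=\inf\{k\ge0:X_k\in A\}$. If $f$ vanishes on $A$, then $\operatorname{Var}_\Pi f\ge\|f\|^2/2$. So the positive operator $1_{A^c}P_*1_{A^c}$ has norm at most $1-\gamma/2$.

For a set $C$ of the cover, put $h_n(x)=\mathbb E_x\sum_{k<\min\{n,\tau\}}1_C(X_k)$. Then $\|h_n\|\le2\Pi(C)^{1/2}/\gamma$. By (4.2) and the Cauchy–Schwarz inequality, $\nu(h_n)\le4/\gamma$.

The strong Markov property gives $\sup_Eh_n=\sup_Ch_n$, and we have $h_n\le1+P_*h_n$. Therefore
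$$
\sup h_n\le1+\tfrac19\nu(h_n)+\tfrac89\sup h_n,
$$
and so $\sup h_n\le13/\gamma$. Summing over the cover and letting $n\to\infty$, we obtain $\mathbb E_x\tau\le13N/\gamma$ for all $x$.

(c) *From hitting to mixing.* We use a simple form of the argument of Peres and Sousi (2015) and Basu et al. (2017). Fix $B\in\mathcal E$, and put $f=1_B-\Pi(B)$ and $n_0=\lceil\gamma^{-1}\log(32/\gamma)\rceil$. Let
$$
A=\{y:|P_*^kf(y)|\le1/8\text{ for all }k\ge n_0\}.
$$
Chebyshev's inequality gives $\Pi(A^c)\le16\sum_{k\ge n_0}(1-\gamma)^{2k}\le1/2$. With $n_1=\lceil104N/\gamma\rceil$, step (b) and the strong Markov property give
$$
|P_*^{n_0+n_1}f(x)|\le\tfrac18+\mathbb P_x(\tau>n_1)\le\tfrac14 .
$$
By (3.10), $\log(32/\gamma)\lesssim1+J$. Hence $n_0+n_1\lesssim(1+J)C_{\mathrm P}$. The bounds on $T_{\mathrm{rel}}$ and $T_{\mathrm{mix}}$ now follow from Theorem 1 and (3.2). ∎

Call $P$ geometrically ergodic if, for some $r<1$, the total variation distance between $P^n(x,\cdot)$ and $\Pi$ is $O(r^n)$ for $\Pi$-almost every $x$. For a reversible, irreducible and aperiodic kernel, this is equivalent to having norm less than one on $L^2_0(\Pi)$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). The kernel $P_*$ is irreducible and aperiodic, because its accepted moves have positive density on each $W_j\times W_j$. Theorems 1 and 2 therefore give the following criterion.

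**Corollary 4.1.** *For atomless $\mu$, a geometrically ergodic Metropolis kernel with reference measure $\mu$ exists if and only if the supremum in (3.3) is finite. In that case $P_*$ is such a kernel.*

## 5 Optimal mixing time in the log-concave case

We now show that the lower bound by $R$ is attained when $V$ is log-concave. By Prékopa's theorem, this covers every log-concave $\mu$ on a convex subset of $\mathbb R^d$ with a convex $U$.

The construction gives each part of the state space its own route to a central set. Separate routes also appear in the lifts of Chen et al. (1999). Here they are cut out of $E$ itself, and the kernel is reversible.

**Lemma 5.1.** *Suppose that $E$ is partitioned into a cell $C_0$ and at most countably many finite paths of cells $(C_{k,1},\dots,C_{k,n_k})$, all cells having positive finite measure. Put $C_{k,0}=C_0$, and call $C_{k,j-1}$ the parent of $C_{k,j}$. Assume that, for some $K,T\ge1$:*

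1. *$\pi(x)\le K\pi(y)$ whenever $y$ is in the parent of the cell of $x$, or $x,y\in C_0$;*
2. *the children of any cell $C$ have total measure at most $K\mu(C)$;*
3. *for every $k$,*
$$
n_k+\sum_{1\le j<i\le n_k}\frac{\Pi(C_{k,i})}{\mu(C_{k,j})\inf_{C_{k,j}}\pi}\le T .
$$

*Then some Metropolis kernel with a proposal density has $t_{\mathrm{mix}}\lesssim K^3T$.*

*Proof.* Put $\varepsilon=1/(4K^2)$. For $x$ in a cell with parent $C'$ and $y\in C'$, set
$$
q_1(x,y)=q_1(y,x)=\frac{\varepsilon}{\mu(C')}\max\left\{1,\frac{\pi(x)}{\pi(y)}\right\},
$$
and set $q_1=0$ elsewhere. Then $\int q_1(x,y)\mu(\mathrm dy)\le\varepsilon K+\varepsilon K^2\le1/2$. Let $r(x)=1-\int q_1(x,y)\mu(\mathrm dy)$, and let $P$ be the Metropolis kernel with the symmetric proposal density
$$
q_1(x,y)+\sum_C1_C(x)1_C(y)\frac{r(x)r(y)}{\int_Cr\,\mathrm d\mu}.
$$
From any point outside $C_0$, the chain moves to the parent cell with probability exactly $\varepsilon$. From $y\in C'$ it moves into a child of $C'$ according to the measure $\varepsilon\,\Pi(\mathrm dx)/\{\pi(y)\mu(C')\}$.

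(a) *Time to reach $C_0$.* Fix a path and drop $k$ from the notation. Let $t_j(x)$ be the mean time to reach $C_{j-1}$ from $x\in C_j$. For $j<n$ put $A=C_{j+1}\cup\dots\cup C_n$. The stationary flow into $A$ is $\varepsilon\Pi$ restricted to $C_{j+1}$. Decomposing the stationary chain at its last entrance into $A$ gives
$$
\varepsilon\int_{C_{j+1}}t_{j+1}\,\mathrm d\Pi\le\Pi(A).
$$
So a visit to $C_j$, together with a possible excursion into $A$, has mean length at most $1+\Pi(A)/\{\mu(C_j)\inf_{C_j}\pi\}$. For $j=n$ its length is $1$. The mean number of visits to $C_j$ before reaching $C_{j-1}$ is at most $1/\varepsilon$. Summing over $j$, the mean time to reach $C_0$ is at most $T/\varepsilon$ from every point.

(b) *Regeneration.* Let $\nu=\Pi(\cdot\mid C_0)$ and $\delta=1/(4K)$. Since $1/2\le r\le1$, the first assumption gives $P(x,\cdot)\ge\delta\nu$ on $C_0$. Following Nummelin (1984), at each visit to $C_0$ we regenerate with probability $\delta$, drawing the next state from $\nu$. Let $h(x)$ be the mean time of the first regeneration. Then
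$$
h\le\bar h:=\frac{1+T/\varepsilon}{\delta}\lesssim K^3T,\qquad h=1+Ph-\delta\,\nu(h)1_{C_0}.
$$
Integrating the identity against $\Pi$ gives $\delta\,\nu(h)\Pi(C_0)=1$. Hence $Ph-h=f$, where $f=\mathrm d\nu/\mathrm d\Pi-1$. It follows that
$$
\sum_{l<2n}\langle f,P^lf\rangle=\nu(P^{2n}h-h)\le\bar h\qquad(n\ge1).\tag{5.1}
$$

(c) *Mixing.* We adapt the usual hitting-time bound for lazy chains (Levin and Peres, 2017, Chapter 10). Moves between cells contribute to $P$ an operator of norm at most $1/2$. The rest of $P$ is positive by (4.1). So the spectrum of $P$ lies in $[-1/2,1]$. On this interval,
$$
\sum_{l<2n}z^l=(1+z)\sum_{l<n}z^{2l}\ge\frac n2z^{2n}.
$$
By (5.1), $\|P^nf\|^2\le2\bar h/n$. Thus $\nu P^n$ is within $1/8$ of $\Pi$ in total variation for $n\ge32\bar h$. From any point, regeneration occurs by time $8\bar h$ with probability at least $7/8$. Therefore $t_{\mathrm{mix}}\le\lceil40\bar h\rceil$. ∎

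**Theorem 3.** *Let $\mu$ be atomless and $V$ log-concave. Then some Metropolis kernel with a proposal density has $t_{\mathrm{mix}}\lesssim1+R$. Hence $T_{\mathrm{mix}}\asymp1+R$.*

*Proof.* The lower bound is Theorem 1. For the upper bound assume $T:=1+R<\infty$. Then $\bar w=\log\mu(E)$ and $u_*$ are finite.

(a) *Cut points.* Let $\psi(w)=u(e^w)$ for $w\le\bar w$, allowing $\psi(\bar w)=\infty$. The inequality $\psi(w)\le s$ is equivalent to $w\le\log V(s)$. So $\psi$ is non-decreasing, lower semicontinuous and convex, and it tends to $u_*$ at $-\infty$. Let $w_0$ maximise $w-\psi(w)$. For $j\ge1$ define
$$
\begin{aligned}
w_j&=w_0+j&&\text{if }w_0+j<\bar w,\\
w_{-j}&=\psi^{-1}(\psi(w_0)-j)&&\text{if }\psi(w_0)-j>u_*.
\end{aligned}
$$
Call an integer $j$ admissible if $w_j$ has been defined. For such $j$ put
$$
s_j=\psi(w_j),\qquad m_j=e^{w_j-s_j},\qquad\ell_j=\log(m_0/m_j)\ge0 .
$$
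The slope of $\psi$ is at most $1$ to the left of $w_0$ and at least $1$ to the right. Hence consecutive $w_j$ are at least $1$ apart, and so are consecutive $s_j$. For $j\ge0$ we have $\ell_j=\psi(w_0+j)-s_0-j$ and $\ell_{-j}=w_0-\log V(s_0-j)-j$, with $\ell_0=0$. Since $\psi$ is convex and its inverse is concave, both sequences are convex and non-decreasing in $j$.

(b) *Decay of $m_j$.* We claim that every admissible $j$ satisfies
$$
|j|\le4T,\qquad j^2\le100\,T(1+\ell_j).\tag{5.2}
$$
The equivalence in (a) gives $p\le m_0$ everywhere and $p(s_j)\ge m_j$. A density bounded by $m_0$ has variance at least $1/(12m_0^2)$, while $\operatorname{Var}S\le2T$ by (3.2). So $m_0\ge(24T)^{-1/2}$, and
$$
|j|\le(\bar w-w_0)+(s_0-u_*)=J-\log m_0\le2R+\tfrac12\log(24T)\le4T .
$$

For the second claim we may assume $|j|\ge10\sqrt T$, so that $|j|m_0/2\ge1$. By log-concavity, $p\ge m_j$ between $s_0$ and $s_j$, and this interval has length at least $|j|$. Hence
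$$
\mathbb P(|S-\mathbb ES|\ge|j|/4)\ge|j|m_j/2\ge e^{-\ell_j}.
$$
By (3.1) and (3.4), $\log\mathbb Ee^{\theta(S-\mathbb ES)}\le T\theta^2$ for $|\theta|\le1/2$. Chernoff's bound with $|\theta|=|j|/(8T)$ shows that the same probability is at most $2e^{-j^2/(64T)}$. This proves (5.2).

(c) *Layers.* The points $w_j$ cut $(-\infty,\bar w)$ into finitely many intervals. Call their preimages under $\log a$ layers. Let $A_0$ be the layer with right endpoint $w_0$. We record three facts.

- A layer with right endpoint $w_j$ has measure between $e^{w_j}/2$ and $e^{w_j}$, and $\pi\ge e^{-s_j}$ on it.
- On $A_0$ and on each layer to its left, $U$ varies by at most $1$.
- A layer with left endpoint $w_j$, $j\ge0$, has measure at most $e^{w_j+1}$, and $\pi\le e^{-s_j}$ on it.

We treat the two sides of $A_0$ separately, ignoring a side that is empty. Number the layers on one side outwards as $A_1,\dots,A_N$. On the left side, write $\ell_j$ for $\ell_{-j}$. Put
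$$
\Lambda_j=\sum_{i=1}^j\min\{1,\ell_i-\ell_{i-1}\},
$$
where the increment for the outermost layer on the right is taken to be $1$. The sequence $\Lambda$ is convex and non-decreasing, with $\Lambda_0=0$. The three facts give
$$
\mu(A_j)\le2e\,\mu(A_{j-1}),\qquad\sup_{A_j}\pi\le e^2\inf_{A_{j-1}}\pi\qquad(1\le j\le N),\tag{5.3}
$$
$$
\mu(A_i)\sup_{A_i}\pi\le2e^2\,e^{\Lambda_j-\Lambda_i}\,\mu(A_j)\inf_{A_j}\pi\qquad(1\le j<i\le N).\tag{5.4}
$$

By (5.2), $N\le4T+1$. Given $j\le N$, let $i\le j$ be the last admissible index on this side up to which all increments of $\ell$ are at most $1$. Then $\Lambda_i=\ell_i$ and $\Lambda_j-\Lambda_i=j-i$. Using (5.2) again,
$$
j^2\le2i^2+2N(j-i)\lesssim T(1+\Lambda_j).\tag{5.5}
$$

(d) *Paths.* For each integer $k\ge1$ let $n_k=\max\{j\le N:\Lambda_j\le k\}\ge1$. Put
$$
\omega_{k,j}=\exp\left(\Lambda_j-\frac k2-\frac{kj}{2n_k}\right)\quad(1\le j\le n_k),\qquad\Omega_j=\sum_{k:\,n_k\ge j}\omega_{k,j}.
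$$
Convexity gives $\Lambda_j\le kj/n_k$. Therefore
$$
e^{\Lambda_j-k}\le\omega_{k,j}\le e^{(\Lambda_j-k)/2}.
$$
The sum defining $\Omega_j$ runs over $k\ge\max\{1,\Lambda_j\}$, so $1/3\le\Omega_j\le3$.

Since $\mu$ is atomless, we can split $A_j$ into cells $C_{k,j}$ with $\mu(C_{k,j})=\mu(A_j)\,\omega_{k,j}/\Omega_j$. Do this on both sides, and put $C_0=A_0$. By (5.3) and $\omega_{k,j+1}\le e\,\omega_{k,j}$, the first two assumptions of Lemma 5.1 hold with $K=18e^2$. By (5.4),
$$
\frac{\Pi(C_{k,i})}{\mu(C_{k,j})\inf_{C_{k,j}}\pi}\le18e^2\exp\left(-\frac{k(i-j)}{2n_k}\right)\qquad(j<i).
$$
The expression in the third assumption is thus at most $n_k+36e^2n_k^2/k$. This is $O(T)$, by $n_k\le4T+1$, (5.5) and $\Lambda_{n_k}\le k$. Lemma 5.1 completes the proof. ∎

## 6 Examples

We use two facts about a real random variable $Y$ with a log-concave density $f$. Its Poincaré constant is at most $12\operatorname{Var}Y$ (Bobkov, 1999), and $\operatorname{Var}\log f(Y)\le1$ (Fradelizi et al., 2016). The first fact and (3.2) show that, when $V$ is log-concave,
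$$
1+\operatorname{Var}U\le C_{\mathrm P}\le12(1+\operatorname{Var}U).\tag{6.1}
$$

### 6.1 The Cauchy distribution

Let $\Pi(\mathrm dx)\propto(1+|x|^2)^{-(d+1)/2}\mathrm dx$ on $\mathbb R^d$. We compare three reference measures.

For $\mu=\mathcal N_d(0,I_d)$ the energy has infinite variance, so $C_{\mathrm P}=\infty$. No Metropolis kernel with this reference measure is geometrically ergodic. This includes the Weave-Metropolis kernel with any tuning. Kamatani (2017) proved it for the preconditioned Crank–Nicolson kernel.

For the Lebesgue measure, $U=-\frac{d+1}2\log B+\text{const}$, where $B=(1+|X|^2)^{-1}$ has the Beta distribution with parameters $1/2$ and $d/2$. In terms of the trigamma function $\psi_1$,
$$
\operatorname{Var}\log B=\psi_1(\tfrac12)-\psi_1(\tfrac{d+1}2)\ge\psi_1(\tfrac12)-\psi_1(1)>3 .
$$
Every scheme therefore has $t_{\mathrm{rel}}\gtrsim d^2$.

For the Haar mixture $\mu(\mathrm dx)=|x|^{-d}\mathrm dx$, put $y=\log|x|$. The image of $\mu$ is a multiple of the Lebesgue measure, and
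$$
U=\frac{d+1}2\log(1+e^{2y})-d\cdot y+\text{const}
$$
is convex in $y$. So $V$ is log-concave and $\operatorname{Var}U\le1$. By (6.1), $C_{\mathrm P}\le24$ in every dimension.

In all three cases $J=\infty$. The results are collected below.

| Reference measure | $T_{\mathrm{rel}}$ | $T_{\mathrm{mix}}$ |
|---|---|---|
| Normal | $\infty$ | $\infty$ |
| Lebesgue | $\gtrsim d^2$ | $\infty$ |
| Haar mixture | $\asymp1$ | $\infty$ |

The benefit of the Haar mixture thus lies in the relaxation time. Because this measure is infinite, Corollary 3.1 shows that the Haar-Weave-Metropolis kernel is not uniformly ergodic for any target with a positive density.

### 6.2 A concentrated normal distribution

Let $\mu=\mathcal N_d(0,I_d)$ and $\Pi=\mathcal N_d(0,\sigma^2I_d)$ with $\sigma\le1/2$. Here $\pi$ is bounded, $V$ is log-concave and $J=d\log(1/\sigma)$. Up to an additive constant, $U$ is $1-\sigma^2$ times a gamma variable with shape $d/2$.

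By (3.4), the ratio defining $R$ is at most $d/2$ for $|\beta-1|\le1/2$. For other $\beta$ it is at most $2J$. Together with (3.2) and (6.1), this gives
$$
T_{\mathrm{rel}}\asymp d,\qquad T_{\mathrm{mix}}\asymp d\log(1/\sigma).
$$

### 6.3 Intermediate Rényi orders

The number $R$ can be much larger than both $J$ and $C_{\mathrm P}$. Let $L\ge4$ and $E=[0,L^2]$, with $\mu(\mathrm dx)=e^{(1+1/L)x}\mathrm dx$ and $\Pi(\mathrm dx)\propto e^{x/L}\mathrm dx$. Then $U=x+\text{const}$, the function $V$ is log-concave, and $J\le L^2$.

The variable $L^2-X$ is an exponential variable of mean $L$, conditioned to be at most $L^2$. Hence $\mathbb EX\ge L^2-L$, and $C_{\mathrm P}\lesssim L^2$ by (6.1). On the other hand, $\mathbb Ee^{-2X/L}=e^{-L}$. Taking $\theta=-2/L$ in (3.1) gives $R\ge L^2(L-2)/4$. Every scheme therefore has $t_{\mathrm{mix}}\gtrsim L^3$.

## 7 Discussion

For an atomless reference measure, the level-set function determines the best relaxation time up to a universal factor. It also decides whether uniform or geometric ergodicity is possible. Guidance and sequential updating may greatly improve a given proposal, but they improve on the best reversible Metropolis kernel by at most a constant factor in relaxation time. The same holds for the mixing time when $V$ is log-concave. Without log-concavity, we have only located the optimal mixing time between $\max\{R,C_{\mathrm P}\}$ and $(1+J)C_{\mathrm P}$. Its exact order in that generality remains open.

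The kernels of Sections 4 and 5 sample from $\mu$ on pieces of level sets. They are benchmarks for the number of iterations, and we make no claim about their cost per iteration. We also do not show that the Haar-Weave-Metropolis kernel attains the dimension-free relaxation time of Section 6.1.

The lower bounds use two features of a scheme: acceptance depends only on the change in $U$, and each step draws a fresh acceptance variable. Hamiltonian Monte Carlo and the Metropolis-adjusted Langevin algorithm lack the first feature, and the method of Neal (2020) lacks the second. Theorem 1 does not apply to these methods.

## A Algorithm

**Algorithm 1 (Shell-Metropolis).** *Input:* current state $x$.

1. Choose one of the partitions $(W_j)_{j\text{ even}}$, $(W_j)_{j\text{ odd}}$ and $(L_j)_j$ uniformly at random.
2. Let $C$ be the cell of that partition containing $x$, and draw $y\sim\mu(\cdot\mid C)$.
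3. Draw a standard exponential variable $\xi$.

*Output:* $y$ if $U(y)\le U(x)+\xi$, and $x$ otherwise.
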